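\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dmax}{\delta_{\max}}
\newcommand{\dsum}{\delta_{\mathrm{sum}}}
\newcommand{\fmax}{f_{\max}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Weighted sums match the oracle-weighted maximum of regularizers --
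one Gaussian measurement per weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal with $k$ simultaneous structures is usually recovered by minimizing a
weighted sum of $k$ regularizers. The best of all combinations is known to be a
maximum whose weights require the exact values of the regularizers at the unknown
signal. Numerical experiments have suggested that it is substantially better than
the sum.

We determine how large the difference can be. Take any $k$ norms, or any $k$
finite convex functions that can be decreased simultaneously at the signal. Then
there are weights, depending on the signal but not on the measurements, for which
the sum needs on average at most $k-1$ more Gaussian measurements than the maximum.
The constant $k-1$ is optimal. We also show that the standard formula for
estimating statistical dimensions is always accurate to within $k$. For a single
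regularizer, the optimally tuned denoising risk therefore equals the expected
number of measurements up to $1/2$. The proofs rest on Gromov's waist inequality.

For norms we obtain a tuning-free decoder whose expected excess over the maximum is
arbitrarily close to $k$ measurements or less, and which solves polynomially many
convex programs if $k$ is fixed and the norms are polynomially conditioned. We also
prove a weaker comparison for arbitrary independently sampled measurements, and a
version for least squares with Gaussian noise and an arbitrary measurement map.
\end{abstract}

\section{Introduction}

Many signals are compressible in more than one way. A matrix can be both sparse and
of low rank, and a tensor can have low rank in several matricizations. Each of these
structures has its own convex regularizer, and anyone who wants to use all of them
has to decide how they are combined and weighted.

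Theory and practice have made different choices here. Theory favors a maximum of
the regularizers, with weights supplied by an oracle that knows the signal. Practice
uses a weighted sum, whose performance depends continuously on the weights. In this
work we show that the two choices are equivalent at the level of individual
measurements.

\subsection{Problem statement}

Let $V\cong\RR^d$ be a Euclidean space and $x_0\in V$ the signal. Given measurement
vectors $a_1,a_2,\dots\in V$, we write $\A_m(x)\coloneqq(\ip{a_j}{x})_{j\le m}$.
Except in Section~\ref{sec:other}, the $a_j$ are independent standard Gaussian
vectors. For a regularizer $f$, consider the program
\begin{equation}\label{eq:program}
  \min f(x)\quad\text{subject to }\A_m(x)=\A_m(x_0)\,.
\end{equation}
We denote by $M(f)$ the smallest $m$ for which $x_0$ is its unique solution. This
random variable is the number of measurements that $f$ actually needs.

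Let $f_1,\dots,f_k\colon V\to\RR$ be convex. Our standing assumption is that
\begin{equation}\label{eq:slater}
  \text{there is an }\bar x\in V\text{ with } f_i(\bar x)<f_i(x_0)\text{ for all }i\,.
\end{equation}
For norms, and for seminorms such as total variation, it holds with $\bar x=0$
whenever all $f_i(x_0)$ are nonzero. We compare
\begin{equation}
  f_\lambda\coloneqq\sum_{i=1}^k\lambda_i f_i \quad(\lambda\in\RR^k_{\ge0})
  \qquad\text{and}\qquad
  \fmax\coloneqq\max_{i}\,\bigl(f_i-f_i(x_0)\bigr)\,.
\end{equation}
For norms, $\fmax$ has the same sublevel set through $x_0$ as
$\max_i f_i/f_i(x_0)$, so the two succeed on the same measurements. We call either
of them the \emph{oracle-weighted maximum}. Every point with $\fmax(x)\le0$ satisfies
$f_\lambda(x)\le f_\lambda(x_0)$. Hence, for every realization of the measurements,
\begin{equation}\label{eq:pathwise}
  M(\fmax)\le M(f_\lambda)\qquad\text{for all }\lambda\,.
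\end{equation}
We address three questions. How large is the gap in \eqref{eq:pathwise} for the best
fixed $\lambda$? How can the two sides be computed? How much is lost if nothing is
known about the right weights?

\subsection{Related work}

Oymak et al.~\cite{Oymak15} showed that the oracle-weighted maximum is the best
monotone combination of norms. They and Mu et al.~\cite{Mu14} proved that, in the
standard examples, combining norms does not improve the order of the sampling rate.
Kliesch, Szarek and Jung~\cite{KSJ19} carried the bounds of \cite{Mu14} over to the
maximum and compared maxima with sums numerically. They found a clear advantage of
the maximum for sparse rank-one matrices and for the tensor train matricizations,
but not for other families of matricizations. They also proposed a heuristic for
guessing the weights and asked for tight upper bounds for both regularizers. Their
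paper is our starting point.

Lagrange duality shows that, if $x_0$ minimizes $\fmax$ in \eqref{eq:program}, then
it also minimizes some $f_\lambda$ with $\lambda\neq0$. This does not answer our first
question, because that $\lambda$ depends on the measurements.

The Gaussian sampling rate is governed by the statistical dimension of the descent
cone \cite{CRPW12,ALMT14}. It is almost always estimated by a recipe that goes back to
Stojnic~\cite{Stojnic09}: one interchanges an expectation with a minimization over a
scale parameter, which gives an upper bound. The error of this step has been studied
repeatedly. For a norm $f$, Amelunxen et al.~\cite[Theorem~4.3]{ALMT14} bound it by
$2\sup\{\norm{s}:s\in\partial f(x_0)\}/f(x_0/\norm{x_0})$, which can be much larger than
the statistical dimension itself. Foygel and Mackey~\cite{FM14} bound it by a multiple
of the square root of the statistical dimension, under a weak decomposability
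assumption. Further estimates concern total variation \cite{ZXCL16}, analysis norms
\cite{DHAL19} and several constraints \cite{ZLL18}. The same error separates the
sampling rate from the optimally tuned denoising risk \cite{OH16}, whose asymptotic
agreement was put forward by Donoho, Johnstone and Montanari~\cite{DJM13}. We are not
aware of an earlier bound on this error that is free of assumptions on $f$, or that is
an absolute constant.

Data-driven weights for composite regularizers were studied in \cite{AS15}. A
non-convex reweighting scheme with a local convergence guarantee is given in
\cite{KM23}.

Our main tool is Gromov's waist inequality \cite{Gromov03}. It has been used in
asymptotic convex geometry before, see \cite{Vershynin06,Klartag17}. The new step is to
apply it to the map that sends a Gaussian vector to its Lagrange multipliers.

\subsection{Contributions and outline}

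Section~\ref{sec:gauss} contains the main result. Under assumption \eqref{eq:slater}
alone, there is a deterministic $\lambda$, depending on $x_0$, with
\[
  0\le\EE\bigl[M(f_\lambda)-M(\fmax)\bigr]\le k-1\,.
\]
The constant is optimal, even for norms. Moreover, the recipe with $k$ scale parameters
has an error of at most $k$ (Theorem~\ref{thm:main}). Thus both expected sampling rates
are given, up to an additive $k$, by one convex minimization in $k$ variables. These
errors do not grow with $d$ or with the sampling rate.

In Section~\ref{sec:free} we dispense with the oracle. For norms, a decoder that knows
nothing about $x_0$ needs on average at most $k+\eta$ more measurements than $\fmax$,
for any prescribed $\eta>0$. In general no decoder can do with fewer than $k-1$. The
number of convex programs that our decoder solves is exponential in $k$.

Section~\ref{sec:other} leaves the Gaussian ensemble. For Poisson samples from an
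arbitrary distribution, we show that a fixed sum inherits the guarantee of the maximum,
with a larger failure probability and up to an ambiguity of dimension at most $k-1$. For
an arbitrary measurement map and Gaussian noise of variance $\sigma^2$, we show that $k$
norm constraints can be replaced by fixed penalties. This changes the fitted values by at
most $k\sigma^2$ in mean square, up to an arbitrarily small error.

Section~\ref{sec:examples} uses these results to explain the numerical observations of
\cite{KSJ19}.

\section{Sums versus maxima for Gaussian measurements}\label{sec:gauss}

\subsection{Setting and preliminaries}

We write $\norm{\cdot}$ for the Euclidean norm, $g$ for a standard Gaussian vector,
$\one=(1,\dots,1)$, and $\Delta$ for the probability simplex in $\RR^k$. The descent
cone of a convex function $f$ is
$\DC(f)\coloneqq\{\tau h:\ \tau\ge0,\ f(x_0+h)\le f(x_0)\}$. The signal is the unique
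solution of \eqref{eq:program} if and only if $\DC(f)\cap\ker\A_m=\{0\}$. The
statistical dimension of a convex cone $K$ with polar $K^\circ$ is
$\delta(K)\coloneqq\EE\dist(g,K^\circ)^2$.

The subdifferentials $S_i\coloneqq\partial f_i(x_0)$ are nonempty, compact and convex. For
$\lambda\ge0$ we set
\begin{equation}
  S_\lambda\coloneqq\sum_{i}\lambda_iS_i=\partial f_\lambda(x_0)\,,\qquad
  C_\lambda\coloneqq\bigcup_{\tau\ge0}\tau S_\lambda\,,\qquad
  C\coloneqq\bigcup_{\lambda\ge0}S_\lambda\,.
\end{equation}
Convexity of the $S_i$ gives $S_\lambda+S_\mu=S_{\lambda+\mu}$ for $\lambda,\mu\ge0$.
Every $s\in S_i$ satisfies $\ip{s}{x_0-\bar x}\ge f_i(x_0)-f_i(\bar x)>0$. Hence there are
constants $0<c\le R$ with
\begin{equation}\label{eq:cR}
  c\,\norm{\lambda}_{\ell_1}\le\norm{z}\le R\,\norm{\lambda}_{\ell_1}
  \qquad\text{for all }\lambda\ge0,\ z\in S_\lambda\,.
\end{equation}
In particular, the convex cones $C_\lambda$ and $C$ are closed. For $\lambda\ne0$ they are
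generated by $\partial f_\lambda(x_0)$ and $\partial\fmax(x_0)$, so they are the polars of
$\DC(f_\lambda)$ and $\DC(\fmax)$ \cite[Theorem~23.7]{Rockafellar70}. We study
\begin{equation}\label{eq:three}
  \dmax\coloneqq\EE\dist(g,C)^2,\qquad
  \dsum(\lambda)\coloneqq\EE\dist(g,C_\lambda)^2,\qquad
  J(\lambda)\coloneqq\EE\dist(g,S_\lambda)^2 .
\end{equation}
The first two are the statistical dimensions of the descent cones, and $\inf_\lambda J(\lambda)$
is the value of the recipe. Since $S_\lambda\subset C_\lambda\subset C$, we have
$\dmax\le\dsum(\lambda)\le J(\lambda)$.

\begin{lemma}[Dependence on the weights]\label{lem:cont}
The function $J$ is convex and attains its minimum on $\RR^k_{\ge0}$. For
$\lambda,\mu\in\Delta$,
\begin{equation}\label{eq:lip}
  |\dsum(\lambda)-\dsum(\mu)|\le 2d\,\frac Rc\,\norm{\lambda-\mu}_{\ell_1}\,.
\end{equation}
\end{lemma}

\begin{proof}
We have $S_{t\lambda+(1-t)\mu}=tS_\lambda+(1-t)S_\mu$ for $t\in[0,1]$. So $\dist(g,S_\lambda)$
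is convex in $\lambda$, and so is its square. The Hausdorff distance between $S_\lambda$ and
$S_\mu$ is at most $R\norm{\lambda-\mu}_{\ell_1}$, so $J$ is continuous. It is coercive by
\eqref{eq:cR}.

For $\lambda\in\Delta$, the projection of $g$ onto $C_\lambda$ has norm at most $\norm g$. It
therefore lies in $\tau S_\lambda$ for some $\tau\le\norm{g}/c$, and
$\dist(g,C_\mu)\le\dist(g,C_\lambda)+\norm{g}(R/c)\norm{\lambda-\mu}_{\ell_1}$. Both distances
are at most $\norm g$, and $\EE\norm g^2=d$. This gives \eqref{eq:lip}.
\end{proof}

The statistical dimension is usually related to recovery through a phase transition, whose
width would swamp the differences we are after. We use an exact identity instead. It is a
direct consequence of the conic Crofton formula.

\begin{lemma}[Expected number of measurements]\label{lem:crofton}
Let $f\colon V\to\RR$ be convex and suppose that $x_0$ is not a global minimizer of $f$. Then
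$\EE M(f)=\delta(\DC(f))+\frac12$.
\end{lemma}

\begin{proof}
For a convex cone $K$, let $M(K)$ be the smallest $m$ with $K\cap\ker\A_m=\{0\}$. Suppose first
that $K$ is closed and not a subspace, and let $v_0,\dots,v_d$ be its conic intrinsic volumes.
Then $\delta(K)=\sum_j jv_j$, and the Crofton formula states that
\[
  \PP[M(K)>m]=2(v_{m+1}+v_{m+3}+\cdots)\qquad(0\le m<d)\,,
\]
see \cite[Section~5]{ALMT14}. The case $m=0$ says that the $v_j$ with odd $j$ sum to $1/2$.
Summing over $m$ gives $\EE M(K)=\sum_j2\lceil j/2\rceil v_j=\delta(K)+\frac12$.

The cone $D=\DC(f)$ need not be closed, but it has nonempty interior and lies in a half-space.
Let $K_j\subset D$ be the closed convex cone generated by the first $j$ points of a dense
sequence in $D$. Neither $\cl D$ nor, for large $j$, the cone $K_j$ is a subspace. We have
$M(K_j)\le M(D)\le M(\cl D)$. By dominated convergence,
$\delta(K_j)=d-\EE\dist(g,K_j)^2$ tends to $\delta(\cl D)=\delta(D)$. Taking expectations
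proves the claim.
\end{proof}

\subsection{Waists and projections}

We use the Gaussian form of the waist inequality. A complete proof can be found in
\cite{Klartag17}.

\begin{theorem}[Gromov \cite{Gromov03}]\label{thm:waist}
Let $1\le\ell\le d$ and let $F\colon\RR^d\to\RR^\ell$ be continuous. Then there is a fiber
$Z=F^{-1}(w)$ such that, for all $t>0$,
\[
  \PP[\dist(g,Z)\le t]\ge\PP[\norm{g'}\le t]\,,
\]
where $g$ and $g'$ are standard Gaussian vectors in $\RR^d$ and $\RR^\ell$.
\end{theorem}

Consequently, every continuous map from $V$ to an $\ell$-dimensional affine space has a
nonempty fiber $Z$ with
\begin{equation}\label{eq:waist}
  \EE\dist(g,Z)^2\le\ell\,.
\end{equation}
This remains true for $\ell=0$, trivially, and for $\ell>d$, by taking the fiber through the
origin. No bound on the modulus of continuity of the map is needed. This is why the constants
$c$ and $R$ will disappear from the final result.

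The second ingredient is an elementary fact. Projecting the wrong point increases the squared
distance only by the \emph{square} of the displacement.

\begin{lemma}[Projecting a nearby point]\label{lem:proj}
Let $\Pi$ be the metric projection onto a nonempty closed convex set $K$ in a Euclidean space.
Then, for all points $a$ and $b$,
\[
  \norm{a-\Pi(b)}^2\le\dist(a,K)^2+\norm{a-b}^2 .
\]
\end{lemma}

\begin{proof}
Put $p=\Pi(a)$ and $q=\Pi(b)$. Since $p\in K$, we have $\ip{b-q}{p-q}\le0$. Hence
\[
  \norm{a-q}^2-\norm{a-p}^2=2\ip{a-q}{p-q}-\norm{p-q}^2
  \le2\ip{a-b}{p-q}-\norm{p-q}^2\le\norm{a-b}^2. \qedhere
\]
\end{proof}

\subsection{One measurement per weight}

\begin{theorem}[Fixed weights match the oracle]\label{thm:main}
Let $f_1,\dots,f_k\colon V\to\RR$ be convex functions satisfying \eqref{eq:slater}. Then
\begin{align}
  \dmax&\le\min_{\lambda\in\Delta}\dsum(\lambda)\le\dmax+k-1\,,\label{eq:main1}\\
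  \dmax&\le\min_{\lambda\ge0}J(\lambda)\le\dmax+k\,.\label{eq:main2}
\end{align}
Moreover, for Gaussian measurements, every minimizer $\lambda^*$ in \eqref{eq:main1} satisfies
\begin{equation}\label{eq:main3}
  M(f_{\lambda^*})\ge M(\fmax)\qquad\text{and}\qquad
  \EE\bigl[M(f_{\lambda^*})-M(\fmax)\bigr]\le k-1\,.
\end{equation}
\end{theorem}

The projection of $g$ onto $C$ lies in $S_{\lambda(g)}$ for some weights $\lambda(g)$. The idea is
to apply \eqref{eq:waist} to the map $g\mapsto\lambda(g)$. These weights need not be unique and
may vanish, so we regularize them first.

\begin{proof}
The lower bounds were noted after \eqref{eq:three}, and the minima exist by Lemma~\ref{lem:cont}.

\emph{Step 1: a continuous choice of weights.} Fix $\eps>0$ and equip $V\times\RR^k$ with the
Euclidean norm $(\norm z^2+\eps\norm\lambda^2)^{1/2}$. The set
\[
  \Gamma_\eps\coloneqq\{(z,\lambda):\ \lambda\ge\eps\one,\ z\in S_\lambda\}
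\]
is nonempty, closed and convex, because the $S_i$ are compact and convex. For $h\in V$, let
$(z_\eps(h),\lambda_\eps(h))$ be the projection of $(h,0)$ onto $\Gamma_\eps$, and let $e_\eps(h)$ be
the squared distance from $(h,0)$ to $\Gamma_\eps$. Metric projections are continuous, so
$\lambda_\eps$ is continuous. Applying Lemma~\ref{lem:proj} to $(g,0)$ and $(h,0)$, and dropping the
term $\eps\norm{\lambda_\eps(h)}^2$ on the left, we obtain
\begin{equation}\label{eq:key}
  \norm{g-z_\eps(h)}^2\le e_\eps(g)+\norm{g-h}^2\qquad\text{for all }g,h\in V\,.
\end{equation}

\emph{Step 2: the regularization is harmless.} Let $z$ be the projection of $g$ onto $C$. Then
$z\in S_\mu$ for some $\mu\ge0$, and $\norm\mu_{\ell_1}\le\norm g/c$ by \eqref{eq:cR}. For any
$s\in S_{\one}$, the point $(z+\eps s,\mu+\eps\one)$ lies in $\Gamma_\eps$. Therefore
\[
  e_\eps(g)\le\bigl(\dist(g,C)+\eps kR\bigr)^2+\eps\bigl(\norm g/c+\eps k\bigr)^2 ,
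\]
and hence
\begin{equation}\label{eq:limit}
  \limsup_{\eps\to0}\ \EE\, e_\eps(g)\le\dmax\,.
\end{equation}

\emph{Step 3: proof of \eqref{eq:main2}.} By \eqref{eq:waist} there is a $\lambda\ge\eps\one$ whose
fiber $Z=\{h:\lambda_\eps(h)=\lambda\}$ satisfies $\EE\dist(g,Z)^2\le k$. For every $h\in Z$ we have
$z_\eps(h)\in S_\lambda$. Minimizing the right-hand side of \eqref{eq:key} over $h\in Z$ gives
\[
  \dist(g,S_\lambda)^2\le e_\eps(g)+\dist(g,Z)^2 .
\]
Thus $\min J\le\EE\, e_\eps(g)+k$ for every $\eps>0$, and \eqref{eq:limit} yields \eqref{eq:main2}.

\emph{Step 4: proof of \eqref{eq:main1}.} Since $\lambda_\eps\ge\eps\one$, the map
$\lambda_\eps/\norm{\lambda_\eps}_{\ell_1}$ is continuous. It takes values in $\Delta$, which has
dimension $k-1$. By \eqref{eq:waist}, some $\lambda\in\Delta$ has a fiber $Z$ with
$\EE\dist(g,Z)^2\le k-1$. For $h\in Z$ the vector $\lambda_\eps(h)$ is a positive multiple of $\lambda$,
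so $z_\eps(h)\in C_\lambda$. As in Step~3 we get $\dsum(\lambda)\le\EE\, e_\eps(g)+k-1$, and
\eqref{eq:main1} follows.

Finally, \eqref{eq:main3} follows from \eqref{eq:pathwise}, \eqref{eq:main1} and
Lemma~\ref{lem:crofton}.
\end{proof}

By \eqref{eq:pathwise}, the theorem also limits every adaptive choice of weights. A rule that sees
the measurements, and even the signal, saves on average at most $k-1$ measurements compared with
$\lambda^*$.

\begin{proposition}[The constant is optimal]\label{prop:sharp}
For all $d\ge k\ge2$ and $\eta>0$ there are norms $f_1,\dots,f_k$ on $\RR^d$ and a nonempty open set
of signals on which $\dsum(\lambda)=d-\frac12$ for all $\lambda\in\Delta$, while
$\dmax\le d-k+\frac12+\eta$.
\end{proposition}

\begin{proof}
Let $u_1,\dots,u_k$ be the vertices of a regular simplex centered at the origin of
$\operatorname{span}(e_2,\dots,e_k)$. For $t>0$ put $w_i=e_1+tu_i$ and
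\[
  f_i(x)\coloneqq\Bigl(\ip{w_i}{x}^2+\sum_{j\ge2}x_j^2\Bigr)^{1/2}.
\]
These norms are smooth away from the origin. So at every nonzero signal each $C_\lambda$ is a ray,
and $\dsum(\lambda)=d-\frac12$. At $x_0=e_1$ we have $S_i=\{w_i\}$. As $t\to\infty$, the cones $C$
increase, and their union is dense in $\{x\in\operatorname{span}(e_1,\dots,e_k):x_1\ge0\}$. Hence
$\dmax\to d-k+\frac12$. For fixed $t$ the gradients, and with them $\dmax$, depend continuously on
the signal near $e_1$.
\end{proof}

\subsection{A single regularizer and the denoising risk}

Inequality \eqref{eq:main2} is of interest already for $k=1$. It says that the usual recipe is
accurate to within $1$ for every convex regularizer and every signal that does not minimize it. This
covers total variation on any graph and analysis norms with any dictionary.

It also ties compressed sensing to denoising. For $\tau\ge0$ and $\sigma>0$ let
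\[
  \hat x_{\tau,\sigma}\coloneqq\argmin_x\ \tfrac12\norm{x_0+\sigma g-x}^2+\sigma\tau f(x)\,.
\]

\begin{corollary}[Denoising risk and number of measurements]\label{cor:djm}
Let $f\colon V\to\RR$ be convex and suppose that $x_0$ is not a global minimizer of $f$. Then
\[
  \Bigl|\ \min_{\tau\ge0}\ \sup_{\sigma>0}\ \frac{\EE\norm{\hat x_{\tau,\sigma}-x_0}^2}{\sigma^2}
  \;-\;\EE M(f)\ \Bigr|\le\frac12\,.
\]
\end{corollary}

\begin{proof}
Oymak and Hassibi~\cite{OH16} proved that the supremum over $\sigma$ equals
$\EE\dist(g,\tau\partial f(x_0))^2=J(\tau)$. Put $\delta=\delta(\DC(f))$. Then
$\min J\in[\delta,\delta+1]$ by \eqref{eq:main2}, and $\EE M(f)=\delta+\frac12$ by
Lemma~\ref{lem:crofton}.
\end{proof}

\section{Recovery without knowing the weights}\label{sec:free}

The oracle weights of the maximum cannot be found by searching a grid. After a generic perturbation
only one term of the maximum is active at $x_0$, and the benefit of the others is lost
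\cite{KSJ19}. Theorem~\ref{thm:main} lets us search among sums instead, where \eqref{eq:lip} applies.

Let $f_1,\dots,f_k$ be norms, scaled such that
\begin{equation}\label{eq:kappa}
  \norm x\le f_i(x)\le\kappa\norm x\qquad\text{for all }x\in V\,.
\end{equation}
Given $\eta>0$, put $q\coloneqq\lceil2dk\kappa/\eta\rceil$ and
$\Delta_q\coloneqq\{\lambda\in\Delta:q\lambda\in\mathbb Z^k\}$. The decoder performs the following two
steps for $m=1,2,\dots$
\begin{enumerate}
\item For every $\lambda\in\Delta_q$, compute a solution $x_{m,\lambda}$ of \eqref{eq:program} with
$f=f_\lambda$.
\item Read measurement number $m+1$. If $\ip{a_{m+1}}{x_{m,\lambda}}=\ip{a_{m+1}}{x_0}$ for some
$\lambda$, output $x_{m,\lambda}$ and stop.
\end{enumerate}
The stopping rule is that of sequential compressed sensing \cite{MSW10}. We assume that the programs
are solved exactly.

\begin{theorem}[Tuning-free recovery]\label{thm:free}
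Let $f_1,\dots,f_k$ be norms satisfying \eqref{eq:kappa}. For every $x_0\ne0$, the decoder almost surely
outputs $x_0$ after solving at most $d\,(q+1)^{k-1}$ convex programs. The number $M$ of Gaussian
measurements that it reads satisfies
\[
  \EE M\le\EE M(\fmax)+k+\eta\,.
\]
Conversely, let $d\ge k\ge 2$ and $\eta>0$. There are norms for which every decoder that is almost
surely correct on all nonzero signals has $\EE M\ge\EE M(\fmax)+k-1-\eta$ for some signal.
\end{theorem}

\begin{proof}
The finitely many candidates $x_{m,\lambda}$ are independent of $a_{m+1}$. So almost surely a candidate
passes the test if and only if it equals $x_0$. Hence the output is correct, and
$M\le M(f_\lambda)+1\le d+1$ for every $\lambda\in\Delta_q$. Also, $|\Delta_q|\le(q+1)^{k-1}$.

By \eqref{eq:kappa} we may take $R=\kappa$ in \eqref{eq:cR}. We may also take $c=1$, because every
$z\in S_\lambda$ satisfies $\ip z{x_0}=f_\lambda(x_0)\ge\norm\lambda_{\ell_1}\norm{x_0}$. Choose
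$\lambda\in\Delta_q$ with $\norm{\lambda-\lambda^*}_{\ell_1}\le k/q$. Then \eqref{eq:lip} and
\eqref{eq:main1} give $\dsum(\lambda)\le\dmax+k-1+\eta$. Lemma~\ref{lem:crofton} proves the upper bound.

For the converse, take the norms and the open set of Proposition~\ref{prop:sharp}. On this set
$\EE M(\fmax)\le d-k+1+\eta$. Fix the measurement vectors and any random choices of the decoder. The
signals that it outputs correctly after reading $m<d$ measurements form a set which meets every fiber of
$\A_m$ in at most one point. This set is therefore Lebesgue null. By Fubini's theorem, $M\ge d$ almost
surely for almost every signal.
\end{proof}

\section{Other measurement maps and noise}\label{sec:other}

\subsection{Arbitrary independently sampled measurements}

Product measurements, lifted phase retrieval and sampling of entries are not rotation invariant, and the
statistical dimension does not describe them. A comparison between sums and the maximum nevertheless holds
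without any assumption on the sampling distribution.

Let the measurement vectors form a Poisson process on $V$ with finite intensity measure. In other words,
we draw a Poisson number of independent vectors from an arbitrary distribution $\nu$. Repeated measurements
are irrelevant, so this includes the model in which each vector of a finite list is kept independently with
some probability less than one. We denote the resulting measurement map by $\A$.

We say that the maximum \emph{succeeds stably} if
\begin{equation}\label{eq:stable}
  \cl\DC(\fmax)\cap\ker\A=\{0\}\,.
\end{equation}
This is the usual condition for recovery with an error proportional to the noise level \cite{CRPW12}. Let
\[
  T\coloneqq\{h\in V:\ s\mapsto\ip sh\text{ is constant on }S_i\text{ for every }i\}\,.
\]
For the $\ell_1$-norm together with the nuclear norm, $T$ consists of the matrices that are supported on the
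support of the signal and tangent to the manifold of matrices of the same rank.

\begin{theorem}[Fixed weights for arbitrary ensembles]\label{thm:poisson}
Assume \eqref{eq:slater} and Poisson sampling. Suppose that the maximum succeeds stably with probability at
least $1-\eta$, where $\eta>0$. Then there is a deterministic $\lambda\in\Delta$ such that, with probability at
least $1-4\eta^{1/2^{k-1}}$,
\begin{enumerate}
\item[(i)] $x_0$ minimizes $f_\lambda$ subject to $\A(x)=\A(x_0)$, and
\item[(ii)] all minimizers lie in $x_0+(T\cap\ker\A)$, and $\dim(T\cap\ker\A)\le k-1$.
\end{enumerate}
\end{theorem}

On this event, $x_0$ is the unique minimizer whenever $\A$ is injective on $T$. Suppose that $\nu$ gives zero
mass to every proper subspace, as it does for tensor products of Gaussian vectors. Then $k-1$ further
independent measurements make $x_0$ the unique minimizer almost surely.

In place of the waist inequality we use the square root trick of percolation theory \cite{Grimmett99}. It
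rests on the Harris--FKG inequality \cite[Theorem~20.4]{LP17}: if two events for a Poisson process are both
preserved under the removal of points, then they are positively correlated.

\begin{lemma}[Increasing random intervals]\label{lem:sqrt}
Let $I\subset[0,1]$ be a possibly empty interval that depends measurably on a Poisson process and can only grow
when points are added. If $\PP[I=\emptyset]\le\eta$ with $\eta>0$, then $\PP[t\notin I]\le2\sqrt\eta$ for some
deterministic $t$.
\end{lemma}

\begin{proof}
We may assume $\eta<1$. For a half-line $B$ put $p(B)\coloneqq\PP[I\cap B=\emptyset]$. The Harris--FKG
inequality gives $p(B)\,p(\RR\setminus B)\le\eta$. Call $B$ \emph{good} if $p(B)\le\sqrt\eta$. Since $I$ is an
interval, it suffices to find a $t$ for which both $(-\infty,t]$ and $[t,\infty)$ are good.

Let $t_0\in[0,1]$ be the infimum of all $t$ for which $(-\infty,t]$ is good. Suppose that $[t_0,\infty)$ is not
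good. Then $p((-\infty,t_0))<\sqrt\eta$, and by continuity of measure $(-\infty,t]$ is good for some $t<t_0$. This
is a contradiction, so $[t_0,\infty)$ is good. If $(-\infty,t_0]$ is good as well, we take $t=t_0$. Otherwise
$p((t_0,\infty))<\sqrt\eta$, so $[t,\infty)$ is good for some $t>t_0$, and this $t$ works.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
Write $E=\ker\A$, and let $\ri$ denote the relative interior. If \eqref{eq:stable} fails, set
$\Lambda\coloneqq\emptyset$. Otherwise let $\Lambda$ be the set of weights that admit a strict dual certificate,
\[
  \Lambda\coloneqq\Bigl\{\lambda\in\ri\Delta:\ \textstyle\sum_i\lambda_is_i\in E^\perp
  \text{ for some }s_i\in\ri S_i\Bigr\}\,.
\]
This set is convex and can only grow when measurements are added. For each $m$, the tuples
$(a_1,\dots,a_m,\lambda)$ with $\lambda\in\Lambda$ form a $\sigma$-compact set, so all events below are measurable.

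\emph{If \eqref{eq:stable} holds, then $\Lambda\ne\emptyset$.} Taking polars in \eqref{eq:stable} shows that the
convex set $C+E^\perp$ is dense in $V$, hence equal to $V$. Pick $r_i\in\ri S_i$. Since $-\sum_ir_i\in C+E^\perp$,
there are $\mu_i\ge0$ and $r_i'\in S_i$ with $\sum_i(r_i+\mu_ir_i')\in E^\perp$. The points
$(r_i+\mu_ir_i')/(1+\mu_i)$ lie in $\ri S_i$. So the normalization of $\one+\mu$ belongs to $\Lambda$.

\emph{Every $\lambda\in\Lambda$ satisfies (i) and (ii).} Let $s_i$ be as in the definition of $\Lambda$. For $h\in E$,
\[
  f_\lambda(x_0+h)-f_\lambda(x_0)\ge\sum_i\lambda_i\max_{s\in S_i}\ip sh\ge\sum_i\lambda_i\ip{s_i}h=0\,.
\]
If equality holds, then $\ip{\cdot}h$ attains its maximum over each $S_i$ at a relative interior point, so $h\in T$.
Next, the linear map $h\mapsto(\ip{s_i}h)_{i\le k}$ sends $T\cap E$ into the hyperplane $\lambda^\perp\subset\RR^k$. A
vector of $T\cap E$ that is mapped to zero is orthogonal to all $S_i$. It therefore lies in $C^\circ\cap E$, which is
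$\{0\}$ by \eqref{eq:stable}. Hence $\dim(T\cap E)\le k-1$.

\emph{Choice of the weights.} We fix one coordinate at a time. Put $\Lambda_0=\Lambda$ and $\eta_0=\eta$. Suppose that
$\Lambda_{j-1}$ is an increasing random convex subset of $\Delta$ that is empty with probability at most $\eta_{j-1}$.
Apply Lemma~\ref{lem:sqrt} to its projection onto the $j$-th coordinate. This yields a number $t_j$ such that
$\Lambda_j\coloneqq\Lambda_{j-1}\cap\{\lambda_j=t_j\}$ is empty with probability at most
$\eta_j\coloneqq2\sqrt{\eta_{j-1}}$. The set $\Lambda_j$ is again convex and increasing, and by induction
$\eta_j\le4\eta^{1/2^j}$. The numbers $t_1,\dots,t_{k-1}$ determine at most one point of $\Delta$, and it belongs to
$\Lambda$ whenever $\Lambda_{k-1}\neq\emptyset$.
\end{proof}

\subsection{Noisy measurements}

Now let $\A\colon V\to\RR^m$ be an arbitrary fixed linear map, let $f_1,\dots,f_k$ be norms, and let
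$y=\A(x_0)+\sigma g$ with $g$ standard Gaussian in $\RR^m$. For $\theta\in\RR^k_{>0}$ and $\lambda\ge0$, consider
\begin{align}
  \hat x^{\theta}&\in\argmin\bigl\{\norm{y-\A(x)}:\ \max_i f_i(x)/\theta_i\le1\bigr\}\,,\label{eq:con}\\
  \hat x_{\lambda}&\in\argmin_x\ \tfrac12\norm{y-\A(x)}^2+f_\lambda(x)\,.\label{eq:pen}
\end{align}
The oracle-weighted maximum corresponds to $\theta_i=f_i(x_0)$.

\begin{theorem}[Constraints versus fixed penalties]\label{thm:noise}
For all norms $f_1,\dots,f_k$, every linear map $\A$, and all $x_0$, $\sigma>0$ and $\theta\in\RR^k_{>0}$,
\[
  \inf_{\lambda\ge0}\ \EE\norm{\A(\hat x_\lambda)-\A(\hat x^\theta)}^2\le k\sigma^2 .
\]
The infimum is over deterministic weights, which may depend on $\A$, $x_0$, $\sigma$ and $\theta$.
\end{theorem}

\begin{proof}
For a coercive convex function $\phi\colon V\to\RR$, let $x$ minimize $\frac12\norm{y-\A(x)}^2+\phi(x)$ and put
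$v=\A(x)$. Then $\A^\dagger(y-v)\in\partial\phi(x)$. If $v'$ is obtained in the same way from $y'$, monotonicity of
$\partial\phi$ gives $\ip{y-y'}{v-v'}\ge\norm{v-v'}^2$. So $P_\phi(y)\coloneqq v$ is well defined, and
$2P_\phi-\mathrm{id}$ is $1$-Lipschitz. It follows that the difference of any two such maps $P_\phi$ is $1$-Lipschitz.

For $\eps>0$ put $\phi_\eps\coloneqq\frac1{2\eps}\sum_i(f_i-\theta_i)_+^2$ and $P_\eps\coloneqq P_{\phi_\eps}$. Let
$x_\eps$ be a corresponding minimizer and set $u_i(y)\coloneqq(f_i(x_\eps)-\theta_i)_+/\sqrt\eps$. Then
$(P_\eps(y),u(y))$ is the projection of $(y,0)$ onto the closed convex set
\[
  K_\eps\coloneqq\{(\A(x),u):\ f_i(x)\le\theta_i+\sqrt\eps\,u_i\text{ for all }i\}\,.
\]
In particular, $\lambda_\eps(y)\coloneqq u(y)/\sqrt\eps$ is continuous in $y$. By the chain rule,
$\partial\phi_\eps(x_\eps)=\partial f_{\lambda_\eps(y)}(x_\eps)$. So $x_\eps$ also solves \eqref{eq:pen} with
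$\lambda=\lambda_\eps(y)$.

Thus the $1$-Lipschitz map $P_\eps-P_{f_\lambda}$ vanishes on the fiber $\{\lambda_\eps=\lambda\}$. Applying
\eqref{eq:waist} to $g\mapsto\lambda_\eps(\A(x_0)+\sigma g)$, we find a $\lambda\ge0$ with
\[
  \EE\norm{P_\eps(y)-\A(\hat x_\lambda)}^2\le k\sigma^2 .
\]

It remains to show that $P_\eps(y)$ converges to $v\coloneqq\A(\hat x^\theta)$ in mean square as $\eps\to0$. Since
$(v,0)\in K_\eps$, the projection property gives
\begin{equation}\label{eq:pyth}
  \norm{y-P_\eps(y)}^2+\norm{u(y)}^2+\norm{P_\eps(y)-v}^2\le\norm{y-v}^2\le\norm y^2 .
\end{equation}
Hence $f_i(x_\eps)\le\theta_i+\sqrt\eps\norm y$. So the $x_\eps$ remain bounded, and their limit points are feasible in
\eqref{eq:con}. This implies $\liminf_{\eps\to0}\norm{y-P_\eps(y)}\ge\norm{y-v}$. By \eqref{eq:pyth},
$\norm{P_\eps(y)-v}$ tends to zero and is bounded by $\norm y$. Dominated convergence completes the proof.
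\end{proof}

\section{Sparse low-rank matrices and low-rank tensors}\label{sec:examples}

We return to noiseless Gaussian measurements and to the two settings of \cite{KSJ19}.

\subsection{Simultaneously sparse and low-rank matrices}

Let $f_1$ be the entrywise $\ell_1$-norm and $f_2$ the nuclear norm on $\RR^{n\times n}$. Theorem~\ref{thm:main} applies
with $k=2$ to every nonzero matrix, whatever its rank, support and entries. The best fixed sum needs on average at most
one measurement more than the oracle-weighted maximum. Condition \eqref{eq:kappa} holds with $\kappa=n$. So
Theorem~\ref{thm:free} with $\eta=1$ gives a tuning-free method that solves polynomially many semidefinite programs and
needs on average at most three measurements more than the oracle.

The sums in the experiments of \cite{KSJ19} use the weights $\lambda_i=1/f_i(x_0)$, which are the optimal ones for the
maximum. By \eqref{eq:main1}, any gap larger than $1$ between the statistical dimensions is caused by this choice. The
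reweighting heuristic of \cite{KSJ19} aims at the same weights, since $x_0$ can be one of its fixed points only if it
minimizes this particular sum. For general norms these weights can be arbitrarily bad.

\begin{proposition}[The oracle weights of the maximum can fail for the sum]
For all $d\ge2$ and $\eta>0$ there are two norms on $\RR^d$ and a signal with $f_1(x_0)=f_2(x_0)=1$ such that
$\dmax\le2\ln d+2$, while $\dsum(\one)\ge d-\frac12-\eta$.
\end{proposition}

\begin{proof}
Take $x_0=e_1$, $f_1=\norm{\cdot}_{\ell_1}$ and $f_2(x)=((x_1+tx_2)^2+\sum_{j\ge2}x_j^2)^{1/2}$. For $\tau=\sqrt{2\ln d}$,
\[
  \dmax\le J(\tau,0)=1+\tau^2+(d-1)\,\EE(|g_1|-\tau)_+^2\le1+\tau^2+d\,\mathrm e^{-\tau^2/2}=2\ln d+2\,.
\]
On the other hand, $S_{\one}=S_1+e_1+te_2$. As $t\to\infty$, the cone $C_{\one}$ shrinks to the ray through $e_2$, so
$\dsum(\one)\to d-\frac12$.
\end{proof}

By \eqref{eq:main2}, weights that are within $k$ of optimal can always be obtained by minimizing the convex function $J$.

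\subsection{Tensor products}

Let $V=(\RR^n)^{\otimes L}$ and let $\B$ be a family of bipartitions of the $L$ modes. For $b\in\B$, let $f_b$ be the
nuclear norm of the corresponding matricization. If the family is symmetric, no tuning is needed at all.

\begin{corollary}[Symmetric families of matricizations]
Let $x_0\ne0$ be a tensor product. Suppose that some group of permutations of the modes preserves $\B$ and acts
transitively on it. Then the unweighted sum satisfies $\dsum(\one)\le\dmax+|\B|$.
\end{corollary}

\begin{proof}
All $f_b$ are invariant under orthogonal maps of the individual modes, so we may assume that $x_0$ is a multiple of
$e_1^{\otimes L}$. A permutation of the modes is then an orthogonal map of $V$ that fixes $x_0$. Those in the group permute
the sets $\partial f_b(x_0)$, so $J$ is invariant under the induced permutations of the weights. Since $J$ is convex,
averaging a minimizer over the group gives a minimizer of the form $\tau\one$. Hence
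$\dsum(\one)\le J(\tau\one)\le\dmax+|\B|$ by \eqref{eq:main2}.
\end{proof}

For $L=4$ this covers three of the families in \cite{KSJ19}: the four single-mode bipartitions, the three balanced ones,
and two of the three balanced ones. For every $n$, the statistical dimensions of the sum and the maximum differ by at most
$4$, $3$ and $2$, respectively. The tensor train family is not transitive, and it is the one family for which a significant
gap, of about $25\%$, is reported there. By Theorem~\ref{thm:main}, suitable weights reduce this gap to at most $2$.

\section{Conclusion and outlook}

For Gaussian measurements, the oracle-weighted maximum of $k$ regularizers saves on average at most $k-1$ measurements over
the best fixed sum, and this bound cannot be improved. Both expected sampling rates are determined by $\min J$ up to an
additive $k$. This gives tight upper bounds for the two regularizers in variational form, as asked for in \cite{KSJ19}. It
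does not lower the barriers of \cite{Oymak15,Mu14}, which apply to both.

The same work suggests interpolating between sum and maximum by $(\sum_i(\mu_if_i)^p)^{1/p}$. For norms and $1\le p<\infty$,
the subdifferential of this function at $x_0$ generates the cone $C_\lambda$ with $\lambda_i=\mu_i^pf_i(x_0)^{p-1}$. So after
optimal tuning all finite $p$ have the same expected sampling rate, and it is within $k-1$ of that for $p=\infty$.

Two questions remain open. We do not know whether the exponent $1/2^{k-1}$ in Theorem~\ref{thm:poisson} can be replaced by an
inverse polynomial in $k$. Also, the decoder of Theorem~\ref{thm:free} solves exponentially many programs in $k$. It would be
useful to know for which families of norms an iterative update of the weights can replace the grid search.

\end{document}
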